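# A Simple Convergence Proof for Regular Language Learning From Lexicographically Ordered Complete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given that the algorithm of Sempere and García identifies every regular language in the limit. The proof rests on one observation: each state of a hypothesis, regarded as a string, is distinguished by the sample from every smaller string. A single induction establishes this together with consistency. The bound on the number of states and the convergence to the canonical acceptor then follow in a few lines. The argument covers every way of choosing among admissible joins. It also shows that, for a target with $k$ states, learning is over once the strings of length at most $2k-2$ have been read.

## 1 Introduction.

Porat and Feldman [7] showed that regular languages can be identified in the limit from ordered complete samples without storing the examples. Sempere and García [8], drawing on the state merging of [6], gave an algorithm for this task whose hypotheses are all deterministic. Their proof, the only one we know for this algorithm, examines its operations once for consistency and once for the number of states, and ends by counting the automata of bounded size. It also takes for granted that a local test on two strings keeps the whole automaton consistent. That step is where the order of the sample matters, and it needs an argument (see Remark 2).

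We replace all of this by one induction. The idea is to compare a state with *all smaller strings*, rather than only with the other states. Every variable transition then replaces a prefix of the input by a smaller one, so there can be no least misclassified string. Moreover, every state is the least string of its Nerode class, so the limit automaton can be read off without counting automata.

The ingredients have precedents. Least representatives for a non-transitive similarity relation, and the transitivity through a smaller string used in Step 2 below, come from the theory of cover automata [2, 3]. Replacing a prefix by a smaller access string is familiar from learning with smallest counterexamples [1, 4]. Our contribution is to combine them into an invariant of the algorithm in [8]. No result of these papers is assumed.

Part 2 fixes the notation. Part 3 describes the algorithm and contains the entire proof. Part 4 draws the consequences for time and space.

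## 2 Basic concepts and notation.

Strings over the finite alphabet $\Sigma$ are ordered lexicographically, which here means first by length and then alphabetically. The least string is the empty string $\lambda$, and $succ(x)$ is the string after $x$. A proper prefix of a string is smaller than the string, and $u<v$ implies $uz<vz$.

**Definition 1.** Fix a language $L\subseteq\Sigma^*$. The *label* $I(v)$ is $+$ if $v\in L$ and $-$ otherwise. The *sample* $M_w$ consists of the pairs $(v,I(v))$ with $v\le w$.

**Definition 2.** In a Deterministic Finite Automaton (DFA), accepting states are labelled $+$ and the others $-$. The DFA is *consistent* with $M_w$ if every $v\le w$ reaches a state labelled $I(v)$.

**Definition 3.** Write $u\equiv_L v$ if $I(uz)=I(vz)$ for all $z$. A regular language $L$ has finitely many $\equiv_L$-classes. They are the states of its *canonical acceptor* $A(L)$, the minimal DFA for $L$. The class of $\lambda$ is initial. The class of $u$ has label $I(u)$ and moves on the symbol $a$ to the class of $ua$.

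**Definition 4.** Write $u\equiv_w v$ if $I(uz)=I(vz)$ for all $z$ such that $uz\le w$ and $vz\le w$. Otherwise $u$ and $v$ are *distinguishable* under $M_w$.

The relation $\equiv_w$ is reflexive and symmetric, but need not be transitive. It contains $\equiv_L$ and can only shrink as $w$ grows. Directly from the definitions:

$$\text{if } u \text{ and } v \text{ reach the same state of a DFA consistent with } M_w,\text{ then } u\equiv_w v. \tag{1}$$

## 3 Algorithm and properties.

The hypotheses of [8] have *fixed* and *variable* transitions. The fixed ones form a tree rooted at the initial state, and we name each state by the string that leads to it in this tree. The state set $Q$ is thus a prefix-closed set of strings, and each string $q\in Q$ reaches the state $q$. A transition $(p,a)$ is fixed, with target $pa$, if $pa\in Q$. It is variable otherwise.

The algorithm appears in Figure 1.

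> $A_\lambda$ has the single state $\lambda$, labelled $I(\lambda)$, with a loop on each symbol.
>
> **Input:** $A_x$ and $(w,I(w))$, where $w=succ(x)$.
>
> **Output:** $A_w$.
>
> **Method:** If $A_x$ classifies $w$ correctly, put $A_w:=A_x$. Otherwise obtain $A_w$ by applying *deltransition*, *expstate* and *joinstate*, in this order.

Figure 1: The algorithm of Sempere and García.

Every state of $A_x$ is a prefix of a string already read, so $w$ is not a state. Let $u_1<\dots<u_r=w$ be the prefixes of $w$ that are not states of $A_x$.

**deltransition.** Remove the first variable transition used by $w$. This is the transition $(p,a)$ with $pa=u_1$. It is the only variable transition for which $pa$ is a prefix of $w$.

**expstate.** In its place, attach a path that spells the rest of $w$ through new states $u_1,\dots,u_r$. The state $w$ gets the label $I(w)$. Each other $u_i$ gets the label that $A_x$ assigns to the string $u_i$.

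**joinstate.** Let $Q$ initially be the state set of $A_x$. For $i=1,\dots,r$:

- If some $q\in Q$ satisfies $q\equiv_w u_i$, *join*: redirect the transition entering $u_i$ to such a $q$, discard $u_i,\dots,u_r$, and stop.
- Otherwise *promote* $u_i$ by adding it to $Q$. For each symbol $b$ such that $u_ib$ is not a prefix of $w$, direct $(u_i,b)$ to some $q\in Q$ with $q\equiv_w u_ib$. (The transition with $u_ib=u_{i+1}$ undergoes the same test in the next round.)

In [8] a join uses the least admissible $q$. We allow any admissible choice. The three theorems below contain the three theorems of [8], in the same order.

**Theorem 1** *For every $w$, the algorithm produces a complete DFA $A_w$ such that:*

*(a) $A_w$ is consistent with $M_w$;*

*(b) if $q$ is a state of $A_w$ and $v$ is any string with $q\equiv_w v$, then $q\le v$.*

**Proof**

Both claims are clear for $w=\lambda$. Let $w=succ(x)$ and assume them for $x$. The old states keep property (b), because $\equiv_w$ is contained in $\equiv_x$. This settles the case in which $A_x$ classifies $w$ correctly, so suppose that it does not.

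Let $[v]$ be the state that $v$ reaches in $A_x$. The strings $[v]$ and $v$ reach the same state, so $[v]\le v$ by (1) and (b). If $vz<w$, then $[v]z\le vz\le x$, and the consistency of $A_x$ gives

$$I([v]z)=I(vz)\qquad\text{whenever } vz<w. \tag{2}$$

*Step 1: the transitions.* If $v$ is not a prefix of $w$, then $vz\ne w$ for all $z$, so (2) gives $[v]\equiv_w v$. Hence the target required for $(u_i,b)$ in a promotion exists, since $[u_ib]$ qualifies. So $A_w$ is a complete DFA. Its transition function satisfies

$$\delta_w(p,a)\equiv_w pa\qquad\text{for every state } p \text{ and symbol } a. \tag{3}$$

Indeed, this is trivial for fixed transitions and holds by construction for new variable ones. A variable transition kept from $A_x$ has target $[pa]$, and $pa$ is not a prefix of $w$.

*Step 2: property (b).* Suppose that $v<u_i$ and $v\equiv_w u_i$. Whenever $u_iz\le w$ we have $vz<w$, and so by (2)

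$$I([v]z)=I(vz)=I(u_iz).$$

Thus the old state $[v]$ is available for a join, and $u_i$ is not promoted. Every promoted state therefore satisfies (b).

*Step 3: property (a).* Each state $q$ of $A_w$ has label $I(q)$: by construction if $q=w$, and by the consistency of $A_x$ otherwise. Suppose that $A_w$ misclassifies some $v\le w$, and take the least such $v$. It is not a state, so $v=paz$ where $p$ is a state and $pa$ is not. Put $q=\delta_w(p,a)$. By (3) and (b), $q<pa$. Hence $qz<v$, and (3) gives $I(qz)=I(v)$. But $qz$ and $v$ reach the same state, so $qz$ is also misclassified. This contradicts the choice of $v$. ∎

From now on $L$ is regular, and $K$ is the finite set consisting of the least string of each $\equiv_L$-class.

**Theorem 2** *All states of $A_w$ belong to $K$. In particular, $A_w$ has at most as many states as $A(L)$.*

**Proof**

If $q$ is a state and $q\equiv_L v$, then $q\equiv_w v$, so $q\le v$ by Theorem 1(b). ∎

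**Theorem 3** *The algorithm identifies $L$ in the limit. More precisely, for all sufficiently large $w$, the hypothesis $A_w$ is $A(L)$ with each class named by its least string.*

**Proof**

The set $K\cup K\Sigma$ is finite, so $\equiv_w$ and $\equiv_L$ agree on it for all sufficiently large $w$. Fix such a $w$, take $u\in K\cup K\Sigma$, and let $q$ be the state that $u$ reaches in $A_w$. Then $q\in K$ by Theorem 2, and $q\equiv_w u$ by Theorem 1(a) and (1). So $q$ is the least string of the class of $u$.

Taking $u\in K$ shows that the state set is exactly $K$. Taking $u\in K\Sigma$ shows that the transitions are those of $A(L)$. Finally, $\lambda$ is initial and each state $q$ has label $I(q)$. ∎

This completes the proof. Two remarks relate it to the presentation in [8].

**Remark 1.** In [8] a state is represented by the least string that reaches it. This agrees with our names, even in the middle of an update. Every transition $(p,a)$ present either leads to $pa$ or belongs to $A_w$. Its target is therefore at most $pa$, by (3) and (b), and so no string reaches a state larger than itself.

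Also, [8] describes the test $\equiv_w$ as equivalent to preserving consistency. This is now proved. A choice that passes the test leads to a consistent hypothesis by Theorem 1, and a choice that fails it cannot do so, by (1).

**Remark 2.** Step 3 would fail if we knew only that the states are pairwise distinguishable. Take $\Sigma=\{a,b\}$ with $a<b$, $L=\Sigma^+$ and $w=aa$. Consider the DFA for the strings of odd length, with its two states named $\lambda$ and $b$. These states are distinguishable and correctly labelled, and (3) holds. Yet $aa$ is rejected. Property (b) excludes this automaton, since $a<b$ and $a\equiv_w b$.

## 4 Complexity.

Let $k=|K|$, $m=|w|$ and $N=|M_w|$.

### 4.1 Time complexity.

Classifying $w$, *deltransition* and *expstate* take $O(m)$ steps. The operation *joinstate* tests at most $m(|\Sigma|+1)$ strings, each against at most $k$ states by Theorem 2. A test compares at most $N$ pairs of labels. An update therefore makes at most

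$$k\cdot m\cdot N\cdot(|\Sigma|+1)$$

comparisons, in agreement with [8].

The proof of Theorem 3 also tells us when the updates stop. For $k=1$ the first hypothesis is correct, so let $k\ge2$. Strings in $K$ have length at most $k-1$, since a shortest path in $A(L)$ repeats no state. By Moore's theorem [5], any two states of a minimal $k$-state DFA are separated by a string of length at most $k-2$. Hence $\equiv_w$ and $\equiv_L$ agree on $K\cup K\Sigma$, and $A_w$ is canonical, as soon as $M_w$ contains all strings of length at most $2k-2$. Length bounds of this kind are classical for reconstruction from a stored complete sample [9].

No learner can guarantee a smaller length. The languages $\{v:|v|=k-2\}$ and $\{v:|v|\equiv k-2 \pmod k\}$ both have $k$-state canonical acceptors, and they agree on all strings shorter than $2k-2$.

### 4.2 Space complexity.

The sample need not be stored. By Theorem 1, every label in $M_w$ other than the input label $I(w)$ can be recomputed in $O(m)$ steps by running $A_x$. State names can be recovered from the fixed transitions.

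An update thus keeps two automata with at most $k$ states each, a path of at most $m$ further states, and a constant number of strings of length $O(m)$. This takes $O(m+k|\Sigma|)$ cells, each holding a symbol or a state index.
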